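\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\col}{\operatorname{col}}
\newcommand{\blkdiag}{\operatorname{blkdiag}}

\title{A short convergence proof for the discrete-time primal-dual algorithm
for distributed GNE seeking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a recent theorem of Li, Pavel, Antsaklis and Lin: with a
small fixed stepsize, the distributed primal-dual algorithm for generalized Nash
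equilibrium (GNE) seeking under nonlinear coupling constraints converges from any
given compact set of initial conditions. We treat the algorithm as a single projected
step and observe that its operator becomes cocoercive about the equilibrium once a
constant symmetric matrix is subtracted. Such a matrix can be absorbed into the norm,
and convergence follows from one application of Young's inequality and a telescoping
sum. The same argument gives convergence of the multipliers and auxiliary variables.
Finally, we recover the companion results for diminishing stepsizes, affine
constraints, and partial-decision information.
\end{abstract}

\section{Introduction}

When self-interested agents share a limited resource, such as the capacity of a power
grid, a road network or a market, both their costs and their feasible choices depend on
what the others do. The usual solution concept for such a game is the generalized Nash
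equilibrium (GNE). Distributed methods for computing one include continuous-time
primal-dual dynamics \cite{BG} and operator splitting schemes with correction steps
\cite{YP,Pavel}.

The plain primal-dual iteration goes back to Arrow, Hurwicz and Uzawa \cite{AHU}. Its
analysis under a fixed stepsize is delicate, because the Euclidean distance to a saddle
point can increase. In \cite{LCF}, this was overcome for consensus optimization by
shifting the time index of the multiplier and weighting the norm. Quadratic Lyapunov
functions with off-diagonal blocks were used in \cite{QL,DBG} for affine couplings of
full rank, and norms of this kind also underlie the analysis of extrapolated
primal-dual methods in \cite{HY}. For nonlinear constraints, semi-global exponential
stability was proved in \cite{BNP} by means of a non-quadratic Lyapunov function, and
a distributed version followed in \cite{RBNP}.

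Recently, Li, Pavel, Antsaklis and Lin \cite{LPAL} settled the case of GNE seeking.
Their main result \cite[Theorem 4.1]{LPAL} is semi-global convergence under a fixed
stepsize, and theirs is the only proof of it that we know. Following \cite{BNP}, it uses
a Lyapunov function with a nonlinear cross term. It expands the increment of this
function block by block into eleven terms, estimates them under fifteen stepsize
restrictions, and concludes with a separate one-step bound on the iterates and LaSalle's
invariance principle.

In this paper we show that the block-by-block expansion can be avoided. Our
contributions are the following.
\begin{enumerate}[label=\arabic*),leftmargin=1.6em,itemsep=0.3em]
\item We prove \cite[Theorem 4.1]{LPAL} under the same assumptions from two short
lemmas. The first is an inequality for one projected step that involves an arbitrary
symmetric matrix $Q$ and uses nothing about games. The second bounds the algorithm's
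operator for one particular $Q$ and uses nothing about the iteration. The stepsize
condition is a single inequality, $\gamma<1/(2\beta)$.
\item We show, with a few more lines, that the whole state converges to a single
equilibrium. In \cite{LPAL} it is shown to approach the set of equilibria.
\item We deduce the other three convergence theorems of \cite{LPAL} from the same two
lemmas.
\end{enumerate}

Section \ref{sec:basics} lists the textbook facts that we use, and Section
\ref{sec:setup} describes the game and the algorithm. Section \ref{sec:semi} contains
the main theorem and its proof. Sections \ref{sec:global}, \ref{sec:affine} and
\ref{sec:partial} treat diminishing stepsizes, affine constraints and partial-decision
information, and Section \ref{sec:conclusion} concludes.

\section{Terminologies and basics}
\label{sec:basics}

\emph{Notation:} We write $\|\cdot\|$ for the Euclidean norm and the induced matrix
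norm, $1_N$ for the all-ones vector, and $\otimes$ for the Kronecker product. Vectors
are stacked by $\col$ and matrices are placed on a block diagonal by $\blkdiag$.
Inequalities between vectors, and convexity of vector-valued maps, are understood
componentwise. The Jacobian of a map $g$ is $\nabla g$.

\emph{Projection:} For a nonempty closed convex set $\Omega$, the projection
$P_\Omega$ satisfies \cite[Theorem 1.5.5]{FP}
\begin{equation}\label{eq:firm}
\|P_\Omega[u]-P_\Omega[v]\|^2\le\ip{P_\Omega[u]-P_\Omega[v]}{u-v}.
\end{equation}
For $w\in\Omega$ and $\gamma>0$, we have $w=P_\Omega[w-\gamma a]$ if and only if
$\ip{a}{v-w}\ge0$ for all $v\in\Omega$.

\emph{Variational inequalities:} A map $F$ on $\R^n$ is $\mu$-strongly monotone if
$\ip{F(x)-F(y)}{x-y}\ge\mu\|x-y\|^2$ for all $x,y$, where $\mu>0$. If $F$ is also
continuous and $X$ is nonempty, closed and convex, then exactly one $x^*\in X$
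satisfies
\begin{equation}\label{eq:VI}
\ip{F(x^*)}{x-x^*}\ge0,\quad\forall x\in X
\end{equation}
\cite[Theorem 2.3.3]{FP}. Suppose that $X=\{x: g(x)\le0\}$, where $g:\R^n\to\R^m$ is
convex and differentiable and satisfies Slater's condition. Since $x^*$ minimizes
$\ip{F(x^*)}{\cdot}$ over $X$, the Karush--Kuhn--Tucker theorem
\cite[Theorems 28.2 and 28.3]{Rock} gives $\lambda_c\in\R^m_+$ with
\begin{equation}\label{eq:KKT}
F(x^*)+\nabla g(x^*)^\top\lambda_c=0,\qquad \ip{\lambda_c}{g(x^*)}=0 .
\end{equation}

\emph{Graph theory:} The Laplacian $L_G$ of a connected undirected graph with $N$
nodes and positive edge weights is symmetric and positive semidefinite, and its kernel
is spanned by $1_N$.

\section{Formulation and algorithm}
\label{sec:setup}

In this section we recall the setting of \cite{LPAL}, write the algorithm as one
projected step, and construct an equilibrium.

\subsection{Game setup}

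There are $N$ players. Player $i$ chooses $x^i\in\R^{n_i}$ in order to minimize
$J_i(x^i,x^{-i})$, where $x^{-i}$ collects the other actions. The profile
$x=\col\{x^i\}\in\R^n$ must lie in
\[
X:=\{x: g(x)\le0\},\qquad g(x):=\sum\nolimits_i g_i(x^i),\qquad g_i:\R^{n_i}\to\R^m .
\]
The pseudogradient of the game is $F(x):=\col\{\nabla_{x^i}J_i(x^i,x^{-i})\}$.

\begin{assumption}\label{ass:convex}
Each $J_i$ is continuously differentiable and convex in $x^i$. Each $g_i$ is convex and
twice continuously differentiable. The set $X$ is nonempty and Slater's condition holds.
\end{assumption}

\begin{assumption}\label{ass:monotone}
$F$ is $\mu$-strongly monotone and $\theta$-Lipschitz continuous.
\end{assumption}

The variational GNE (v-GNE) is the unique solution $x^*$ of \eqref{eq:VI}.

\subsection{Distributed primal-dual algorithm}

Player $i$ also stores a multiplier $\lambda^i\in\R^m_+$ and an auxiliary variable
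$z^i\in\R^m$, and shares them with its neighbors in a graph with Laplacian $L_G$.

\begin{assumption}\label{ass:graph}
The communication graph is undirected and connected.
\end{assumption}

Put $G(x):=\col\{g_i(x^i)\}$, $\lambda:=\col\{\lambda^i\}$, $z:=\col\{z^i\}$,
$L:=L_G\otimes I_m$ and $k_L:=\|L\|$. With stepsize $\gamma>0$, the algorithm is
\begin{equation}\label{eq:alg}
\left\{
\begin{aligned}
x_{t+1}&=x_t-\gamma F(x_t)-\gamma\nabla G(x_t)^\top\lambda_t,\\
z_{t+1}&=z_t+\gamma L\lambda_t,\\
\lambda_{t+1}&=P_{\R^{Nm}_+}\big[\lambda_t+\gamma G(x_t)-\gamma Lz_t-\gamma L\lambda_t\big].
\end{aligned}
\right.
\end{equation}
In terms of $w:=(x,z,\lambda)$ and $\Omega:=\R^n\times\R^{Nm}\times\R^{Nm}_+$, this is
\[
w_{t+1}=P_\Omega[w_t-\gamma T(w_t)],\qquad
T(w):=\begin{bmatrix}F(x)+\nabla G(x)^\top\lambda\\-L\lambda\\-G(x)+Lz+L\lambda\end{bmatrix}.
\]
An \emph{equilibrium} is a fixed point of this iteration. By Section \ref{sec:basics},
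the notion does not depend on $\gamma$, and by the $z$-update, $L\lambda=0$ at every
equilibrium. The following lemma is standard; compare \cite[Lemma 2]{BG}.

\begin{lemma}\label{lem:eq}
Under Assumptions \ref{ass:convex}--\ref{ass:graph}, there is an equilibrium
$w^*=(x^*,z^*,\lambda^*)$ whose first block is the v-GNE.
\end{lemma}

\begin{proof}
Take $\lambda_c$ from \eqref{eq:KKT} and set $\lambda^*=1_N\otimes\lambda_c$. The
blocks of $G(x^*)-\frac1N1_N\otimes g(x^*)$ sum to zero, so this vector is orthogonal
to the kernel of $L$ and equals $Lz^*$ for some $z^*$. Then
$T(w^*)=(0,0,-\frac1N1_N\otimes g(x^*))$, and
$\ip{T(w^*)}{w-w^*}=-\frac1N\sum_i\ip{g(x^*)}{\lambda^i}\ge0$ for all $w\in\Omega$.
\end{proof}

\section{Semi-global convergence}
\label{sec:semi}

We first state the main theorem, which is \cite[Theorem 4.1]{LPAL}, and then prove it.

\begin{theorem}\label{thm:semi}
Let Assumptions \ref{ass:convex}--\ref{ass:graph} hold, and let $\Xi_0\subset\Omega$ be
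compact. Then there is $\bar\gamma>0$ such that, for all $\gamma\in(0,\bar\gamma)$ and
all $(x_0,z_0,\lambda_0)\in\Xi_0$, the iterates $x_t$ of \eqref{eq:alg} converge to the
v-GNE $x^*$.
\end{theorem}

\begin{remark}
The proof gives $\bar\gamma=1/(2\beta)$, with $\beta$ as in \eqref{eq:beta}. In general
$\bar\gamma$ must depend on $\Xi_0$; see \cite[Example 3.6]{LPAL}.
\end{remark}

\subsection{Technical preliminaries}

Fix $w^*$ as in Lemma \ref{lem:eq}, and write
\[
\tilde w=(\tilde x,\tilde z,\tilde\lambda):=w-w^*,\qquad \tilde T(w):=T(w)-T(w^*).
\]
For a symmetric matrix $Q$ with $\gamma\|Q\|\le\frac12$, define
\begin{equation}\label{eq:V}
V(w):=\|\tilde w\|^2+\gamma\ip{\tilde w}{Q\tilde w},\qquad\text{so that}\qquad
\tfrac12\|\tilde w\|^2\le V(w)\le\tfrac32\|\tilde w\|^2 .
\end{equation}
The first lemma shows that measuring the error by $V$ subtracts $Q\tilde w$ from the
second-order term of the usual one-step estimate. It holds for any operator $T$.

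\begin{lemma}\label{lem:step}
Let $Q$ be symmetric with $\gamma\|Q\|\le\frac12$, let $w\in\Omega$, and let
$w^+=P_\Omega[w-\gamma T(w)]$. Then
\[
V(w^+)-V(w)\le-2\gamma\ip{\tilde T(w)}{\tilde w}
+4\gamma^2\|\tilde T(w)-Q\tilde w\|^2-\tfrac14\|w^+-w\|^2 .
\]
\end{lemma}

\begin{proof}
Put $d=w^+-w$ and $a=\tilde T(w)$. Since $w^*=P_\Omega[w^*-\gamma T(w^*)]$, inequality
\eqref{eq:firm} reads $\|\tilde w+d\|^2\le\ip{\tilde w+d}{\tilde w-\gamma a}$, that is,
$\ip{\tilde w}{d}\le-\gamma\ip{a}{\tilde w}-\gamma\ip{a}{d}-\|d\|^2$. Hence
\begin{align*}
V(w^+)-V(w)&=2\ip{\tilde w}{d}+2\gamma\ip{Q\tilde w}{d}+\|d\|^2+\gamma\ip{d}{Qd}\\
&\le-2\gamma\ip{a}{\tilde w}-2\gamma\ip{a-Q\tilde w}{d}-\tfrac12\|d\|^2 .
\end{align*}
By Young's inequality, the middle term is at most
$4\gamma^2\|a-Q\tilde w\|^2+\frac14\|d\|^2$.
\end{proof}

We now choose $Q$. With $A:=\nabla G(x^*)$, let
\begin{equation}\label{eq:Q}
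Q:=\begin{bmatrix}0&0&A^\top\\0&0&L\\A&L&0\end{bmatrix},\qquad
D(w):=\mu\|\tilde x\|^2+\ip{\lambda}{L\lambda}.
\end{equation}
Take $K>0$ with $\|\tilde w\|\le K$ on $\Xi_0$, and let
$\mathcal K:=\{w\in\Omega:\|\tilde w\|\le2K\}$. On the ball $\|\tilde x\|\le2K$, let
$k_1$ be a bound for $\|\nabla G\|$ and $k_2$ a Lipschitz constant of $\nabla G$. Set
\begin{equation}\label{eq:beta}
k_F:=\theta+k_2(\|\lambda^*\|+2K),\qquad
\beta:=\max\Big\{\frac{k_F^2+8k_1^2}{\mu},\ 6k_L\Big\}.
\end{equation}
Since $k_F\ge\theta\ge\mu$, we have $\beta\ge2k_1$. Also $\beta\ge2k_L$, and so
$\|Q\|\le k_1+k_L\le\beta$.

\begin{lemma}\label{lem:coco}
Under Assumptions \ref{ass:convex}--\ref{ass:graph},
\begin{enumerate}[label=\textnormal{\roman*)}]
\item $\ip{\tilde T(w)}{\tilde w}\ge D(w)$ for all $w\in\Omega$;
\item $\|\tilde T(w)-Q\tilde w\|^2\le\beta D(w)$ for all $w\in\mathcal K$.
\end{enumerate}
\end{lemma}

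\begin{proof}
i) Since $L$ is symmetric and $L\lambda^*=0$, expanding the inner product gives
\begin{align*}
\ip{\tilde T(w)}{\tilde w}={}&\ip{F(x)-F(x^*)}{\tilde x}+\ip{\lambda}{L\lambda}\\
&+\ip{\lambda}{G(x^*)-G(x)+\nabla G(x)\tilde x}+\ip{\lambda^*}{G(x)-G(x^*)-A\tilde x}.
\end{align*}
The first line is at least $D(w)$. Both terms of the second line are nonnegative,
because $G$ is convex and $\lambda,\lambda^*\ge0$.

ii) We have $Q\tilde w=(A^\top\tilde\lambda,\ L\lambda,\ A\tilde x+L\tilde z)$, and
therefore
\begin{equation}\label{eq:res}
\tilde T(w)-Q\tilde w=
\begin{bmatrix}
F(x)-F(x^*)+(\nabla G(x)-A)^\top\lambda\\
-2L\lambda\\
G(x^*)-G(x)-A\tilde x+L\lambda
\end{bmatrix}.
\end{equation}
On $\mathcal K$, the three blocks have norms at most $k_F\|\tilde x\|$,
$2\|L\lambda\|$ and $2k_1\|\tilde x\|+\|L\lambda\|$. The squared norm of
\eqref{eq:res} is thus at most $(k_F^2+8k_1^2)\|\tilde x\|^2+6\|L\lambda\|^2$, and
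$\|L\lambda\|^2\le k_L\ip{\lambda}{L\lambda}$.
\end{proof}

\subsection{Convergence analysis}

The theorem follows by inserting the second lemma into the first.

\begin{proof}[Proof of Theorem \ref{thm:semi}]
Let $0<\gamma<\bar\gamma:=1/(2\beta)$, so that $\gamma\|Q\|\le\frac12$. By Lemmas
\ref{lem:step} and \ref{lem:coco}, whenever $w_t\in\mathcal K$,
\begin{equation}\label{eq:descent}
V(w_{t+1})\le V(w_t)-2\gamma(1-2\gamma\beta)D(w_t)-\tfrac14\|w_{t+1}-w_t\|^2 .
\end{equation}
By \eqref{eq:V}, the set $\{w\in\Omega:V(w)\le\frac32K^2\}$ contains $\Xi_0$ and is
contained in $\mathcal K$. By \eqref{eq:descent}, the iterates never leave it. Hence
\eqref{eq:descent} holds for all $t$, and summing gives $\sum_tD(w_t)<\infty$. Since
$D(w_t)\ge\mu\|x_t-x^*\|^2$, we conclude that $x_t\to x^*$.
\end{proof}

\begin{remark}
Here is how $Q$ is found. Up to terms of size $\sqrt{D(w)}$, the map $\tilde T$ is the
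skew-symmetric map
$\tilde w\mapsto(A^\top\tilde\lambda,\,-L\tilde\lambda,\,-A\tilde x+L\tilde z)$. The
entries $A^\top\tilde\lambda$ and $L\tilde z$ are not controlled by $D$, but their
transposed partners $-A\tilde x$ and $-L\tilde\lambda$ are. We may therefore reverse
the signs of the partners, and this turns the skew-symmetric map into the symmetric
map $Q$. The result is
$\|\tilde T(w)-Q\tilde w\|^2\le\beta\ip{\tilde T(w)}{\tilde w}$ on $\mathcal K$. For
$Q=0$, this would be cocoercivity about $w^*$, the classical condition under which
projected steps converge \cite{ZM}.
\end{remark}

\begin{remark}
The idea of adding cross terms to the squared error is not ours; see
\cite{QL,BNP,LPAL}. Indeed,
$V=\|\tilde w\|^2+2\gamma\ip{\tilde\lambda}{A\tilde x+L\tilde z}$ is the function
$V_s$ of \cite[(4.7)]{LPAL} with $\nabla G(x)$ frozen at $x^*$ and with their weight
$\kappa_s>1$ replaced by $1$. Lemma \ref{lem:coco} i) is the usual monotonicity
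computation from continuous time \cite{BG}. What we add is the pairing of Lemma
\ref{lem:step} with the cancellation \eqref{eq:res}. With weight exactly $1$, the term
$A^\top\tilde\lambda$ disappears and need not be estimated. With the Jacobian frozen,
$V$ is quadratic, so no remainder terms arise and nothing has to be known about
$w_{t+1}$ in advance.
\end{remark}

Because $Q$ depends on the equilibrium only through $x^*$, Opial's argument
\cite{Opial} gives more.

\begin{corollary}\label{cor:whole}
In Theorem \ref{thm:semi}, with $\bar\gamma=1/(2\beta)$, the sequence
$(x_t,z_t,\lambda_t)$ converges to an equilibrium.
\end{corollary}

\begin{proof}
The sequence lies in $\mathcal K$, so it has a cluster point $\bar w$, whose first
block is $x^*$. Summing \eqref{eq:descent} gives $w_{t+1}-w_t\to0$, so $\bar w$ is an
equilibrium by continuity. Replace $w^*$ by $\bar w$ in $\tilde w$, $\tilde T$ and $V$.
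This changes neither $Q$, nor $D$, nor the right-hand side of \eqref{eq:res}. Both
lemmas thus remain valid with the same $\mathcal K$ and $\beta$, and so does
\eqref{eq:descent}. The new sequence $V(w_t)$ is nonincreasing and tends to $0$ along a
subsequence. By \eqref{eq:V}, $w_t\to\bar w$.
\end{proof}

\section{Global convergence}
\label{sec:global}

For square-summable stepsizes, the choice $Q=0$ suffices. The next result is
\cite[Theorem 5.5]{LPAL}, and its proof follows the same outline as theirs.

\begin{theorem}\label{thm:dim}
Let Assumptions \ref{ass:convex}--\ref{ass:graph} hold, and let every $g_i$ be
Lipschitz continuous. Run \eqref{eq:alg} with stepsizes $\gamma_t>0$ such that
$\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^2<\infty$. Then $x_t\to x^*$ for every
$w_0\in\Omega$.
\end{theorem}

\begin{proof}
Since $F$ is Lipschitz and $\nabla G$ is bounded, there is $C$ with
$\|\tilde T(w)\|^2\le C(1+\|\tilde w\|^2)$ on $\Omega$. Put $u_t=1+\|\tilde w_t\|^2$
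and $h_t=\|\tilde x_t\|$. Lemma \ref{lem:step} with $Q=0$ and Lemma \ref{lem:coco} i)
give
\[
u_{t+1}\le(1+4C\gamma_t^2)u_t-2\mu\gamma_th_t^2 .
\]
As $\prod_t(1+4C\gamma_t^2)<\infty$, the sequence $u_t$ is bounded. Summing then gives
$\sum_t\gamma_th_t^2<\infty$, so $\liminf_th_t=0$. Boundedness also gives $M$ with
$h_{t+1}\le h_t+M\gamma_t$. Hence $h_{t+1}^3\le h_t^3+\varepsilon_t$, where
$\varepsilon_t=3M\gamma_th_t^2+3M^2\gamma_t^2h_t+M^3\gamma_t^3$ is summable. Thus
$\limsup_th_t^3\le h_s^3+\sum_{t\ge s}\varepsilon_t$ for every $s$. Letting
$s\to\infty$ along a subsequence on which $h_s\to0$ shows that $h_t\to0$.
\end{proof}

\section{Convergence under affine constraints}
\label{sec:affine}

Let $g_i(x^i)=A_ix^i-b_i$, so that $\nabla G\equiv A=\blkdiag\{A_i\}$. Here
\cite[Theorem 6.2]{LPAL} is a special case of what has already been proved.

\begin{theorem}\label{thm:affine}
Let Assumptions \ref{ass:convex}--\ref{ass:graph} hold with affine $g_i$, and let
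\[
0<\gamma<\min\Big\{\frac{\mu}{2(\theta^2+8\|A\|^2)},\ \frac1{12k_L}\Big\}.
\]
Then, for every $w_0\in\Omega$, the iterates of \eqref{eq:alg} converge to an
equilibrium, and $x_t\to x^*$.
\end{theorem}

\begin{proof}
In \eqref{eq:beta} we may take $k_1=\|A\|$ and $k_2=0$. Then $\beta$ does not depend on
$K$, and the stated bound is $1/(2\beta)$. Apply Theorem \ref{thm:semi} and Corollary
\ref{cor:whole} with $\Xi_0=\{w_0\}$.
\end{proof}

\section{Partial-decision information setting}
\label{sec:partial}

Suppose now that $N\ge2$ and that player $i$ only holds an estimate
$\mathbf x^i\in\R^n$ of the profile, whose $i$th block is its own action. Let
$\mathbf x:=\col\{\mathbf x^i\}$, and let $\mathcal R$ be the selection matrix that
extracts the true actions from $\mathbf x$. Thus $\|\mathcal R\|=1$ and
$\mathcal R(1_N\otimes y)=y$. Define
\[
\mathbf F(\mathbf x):=\col\{\nabla_{x^i}J_i(\mathbf x^i)\},\qquad
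\mathbf F_a(\mathbf x):=\mathcal R^\top\mathbf F(\mathbf x)+c(L_G\otimes I_n)\mathbf x,
\qquad G_a(\mathbf x):=G(\mathcal R\mathbf x),
\]
where $c>0$ is a consensus gain. The fully distributed algorithm of
\cite[Section 7]{LPAL} is \eqref{eq:alg} with $(x,F,G)$ replaced by
$(\mathbf x,\mathbf F_a,G_a)$.

Let $\hat\theta$ be a Lipschitz constant of $\mathbf F$. One may take
$\hat\theta=\theta$, because the $i$th block of $\mathbf F(\mathbf x)$ is the $i$th
block of $F(\mathbf x^i)$. Let $\sigma_2$ be the second smallest eigenvalue of $L_G$.
The following result is \cite[Theorem 7.4]{LPAL}.

\begin{theorem}\label{thm:partial}
Let Assumptions \ref{ass:convex}--\ref{ass:graph} hold, and let
$c>\big((\theta+\hat\theta)^2+4\mu\hat\theta\big)/(4\mu\sigma_2)$. For the fully
distributed algorithm, $\mathbf x_t\to\mathbf x^*:=1_N\otimes x^*$ in each of the
following cases, where $\lambda_0\ge0$ throughout.
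\begin{enumerate}[label=\textnormal{\roman*)}]
\item The initial state lies in a given compact set, and the stepsize is fixed and
below a positive threshold that depends on this set.
\item The $g_i$ and the stepsizes are as in Theorem \ref{thm:dim}, and the initial
state is arbitrary.
\item The $g_i$ are affine, and the stepsize is fixed and below a positive threshold
that does not depend on the initial state.
\end{enumerate}
\end{theorem}

\begin{proof}
Apart from their additional hypotheses, Sections \ref{sec:semi}--\ref{sec:affine} use
only the following properties of $(F,G)$: $F$ is Lipschitz, $G$ is convex and twice
continuously differentiable, there is an equilibrium with first block $x^*$, and
$\ip{F(x)-F(x^*)}{x-x^*}\ge\mu\|x-x^*\|^2$ for all $x$. We check these for
$(\mathbf F_a,G_a)$ and $\mathbf x^*$.

The first two are clear, and $G_a$ is Lipschitz or affine when $G$ is. Next,
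$G_a(\mathbf x^*)=G(x^*)$ and
$\mathbf F_a(\mathbf x^*)+\nabla G_a(\mathbf x^*)^\top\lambda^*
=\mathcal R^\top(F(x^*)+A^\top\lambda^*)=0$, so $(\mathbf x^*,z^*,\lambda^*)$ is an
equilibrium.

For the last property we repeat the computation of \cite[Lemma 3]{Pavel}. Write
$\mathbf x=1_N\otimes y+v$, where $y$ is the mean of the $\mathbf x^i$, and put
$s=\|y-x^*\|$. Then $\mathbf F(\mathbf x)=F(y)+\rho$ with
$\|\rho\|\le\hat\theta\|v\|$, and
\begin{align*}
\ip{\mathbf F_a(\mathbf x)-\mathbf F_a(\mathbf x^*)}{\mathbf x-\mathbf x^*}
&=\ip{F(y)-F(x^*)+\rho}{y-x^*+\mathcal Rv}+c\ip{v}{(L_G\otimes I_n)v}\\
&\ge\mu s^2-(\theta+\hat\theta)s\|v\|+(c\sigma_2-\hat\theta)\|v\|^2 .
\end{align*}
By the condition on $c$, this quadratic form in $(s,\|v\|)$ is positive definite. It is
therefore at least $\bar\mu(Ns^2+\|v\|^2)=\bar\mu\|\mathbf x-\mathbf x^*\|^2$ for some
$\bar\mu>0$. The proofs of Theorems \ref{thm:semi}, \ref{thm:dim} and
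\ref{thm:affine} now give i), ii) and iii), respectively.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

This paper gave a short proof that the discrete-time primal-dual algorithm for GNE
seeking converges semi-globally under a fixed stepsize. The proof rests on the fact
that the algorithm's operator is cocoercive about the equilibrium after a constant
symmetric matrix is subtracted, and that this matrix can be moved into the norm. The
same two lemmas gave convergence of the whole state and the three companion theorems
of \cite{LPAL}. It would be interesting to see which other explicit primal-dual
schemes admit such a matrix.

\end{document}
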